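# Near-Optimal Sampling Methods for Solving Multi-Stage Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

We study how much of a two-player zero-sum extensive-form game must be touched in order to solve it approximately. We consider games with $H$ stages, in which each stage is a finite perfect-recall game and all information that still matters becomes public between stages. Nature's moves between stages may have any number of outcomes and are accessed through a simulator. We give a recursive stochastic first-order method that estimates the value to within $\epsilon$, and plays $\epsilon$-optimally, with $(Cn)^H/\epsilon^3$ simulator calls in expectation. Here $n$ bounds the number of sequences in a single stage and $C$ is an absolute constant. For simultaneous moves with $m_1$ and $m_2$ actions the base of the exponential is $C(m_1+m_2)$ rather than $m_1m_2$, and this is optimal up to the constant. In particular, a uniform simultaneous-move tree with $b$ actions per player and $N$ leaves can be solved by touching $N^{1/2+O(1/\log b)}/\epsilon^3$ nodes. Because $C$ is large, this is a saving only for large $b$.

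We also prove a limit on sampling nature's moves once for all action sequences. For every $D\ge2$ and $\alpha\in(0,1)$ there are perfect-information games, with $H$ rolls of a $D$-sided die and a number of actions depending only on $D$ and $\alpha$, in which distinguishing value $1$ from value at most $\epsilon$ requires examining more than $\epsilon((1-\alpha)D)^H$ of the $D^H$ roll sequences.

Additional Key Words and Phrases: Extensive-form game; equilibrium computation; stochastic mirror descent; query complexity

## 1. INTRODUCTION

Large zero-sum extensive-form games (EFGs) are usually solved by regret-based methods [Zinkevich et al. 2007] or first-order methods (FOMs) [Hoda et al. 2010]. Kroer et al. [2015] combined a distance-generating function (d.g.f.) for the players' strategy spaces with sampled gradients, and compared the resulting algorithms by the number of nodes touched. Sampling made iterations cheap, but their stochastic FOM did not perform well overall. This raises the question of how much sampling can save, for any algorithm.

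The standard guarantees for sampling methods scale with the dimension of the strategy spaces, which can be almost as large as the game. Suppose that two players repeatedly choose among $b$ actions simultaneously. After $H$ stages the tree has $N=b^{2H}$ leaves, and each player has at least $N/b$ sequences. If the players alternate instead, every randomized algorithm must read $N^{1-O(1/\log b)}$ leaves in the worst case [Saks and Wigderson 1986; Santha 1995].

We show that simultaneous moves are much easier than this suggests. Our main result (Theorem 5.1) covers every game that is a succession of perfect-recall stages separated by public states. Its cost is a product of one factor per stage, and that factor is linear in the number of sequences in the stage. The factor does not depend on the horizon, the accuracy, or nature's branching between stages. For simultaneous moves the cost is $N^{1/2+O(1/\log b)}/\epsilon^3$. Thus, as $b$ grows, the worst-case exponent approaches the best-case exponent $1/2$ of alpha-beta pruning [Knuth and Moore 1975]. Theorem 5.4 shows that the factor per stage is optimal up to a constant.

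The method runs one stochastic FOM per stage. It needs a d.g.f. that avoids logarithmic losses, since any loss is raised to the power $H$. It also needs a way to query a subgame that is usually crude and cheap, but almost unbiased on average.

Finally, we consider the practice of drawing nature's moves once and reusing them for all action sequences. Theorem 6.1 shows that, when the number of actions is a large enough constant, this saves almost nothing in the worst case. The result holds with perfect information and constant error.

Theorem 5.1 does not split a game at points where private information persists, so a hand of poker must be treated as a single stage. It also gives no saving for small stages such as $2\times2$ games.

## 2. RELATED WORK

For general perfect-recall EFGs, the dilated entropy function is a near-optimal d.g.f. for online learning [Fan et al. 2024]. With sampled trajectories, the best bounds are linear in the total number of sequences [Bai et al. 2022; Fiegel et al. 2023]. For Markov games with a simulator, Li et al. [2022] obtain a bound proportional to $m_1+m_2$ times the number of states. In a tree, that number is at least $(m_1m_2)^{H-1}$.

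Sparse sampling removes the dependence on the number of states [Kearns et al. 2000, 2002; Lanctot et al. 2013]. For simultaneous moves it costs roughly $(m_1m_2\cdot\mathrm{poly}(H/\epsilon))^H$. Better dependence on $\epsilon$ is known for regularized games [Grill et al. 2019], discounted control problems [Beck et al. 2023], and nested expectations of fixed depth [Syed and Wang 2023; Şen et al. 2026]. These works do not obtain an additive dependence on the two players' action counts. Pruning rules for simultaneous moves have been developed by Saffidine et al. [2012] and Bošanský et al. [2016]. We know of no earlier worst-case bound $N^{1-\Omega(1)}\mathrm{poly}(1/\epsilon)$ for such trees with a fixed number of actions and growing depth.

Our upper bound builds on known techniques. Sublinear algorithms for one matrix game are due to Grigoriadis and Khachiyan [1995]. The square-root regularizer comes from Audibert and Bubeck [2009], and implicit exploration from Neu [2015]. Fiegel et al. [2023] combine both with balanced weights on game trees. Section 4 adapts that combination to unbounded feedback and to value estimation. Section 5 uses randomized multilevel Monte Carlo [Giles 2008; Rhee and Glynn 2015], whose use within stochastic gradient methods is studied by Hu et al. [2021]. What is new is a composition that loses only a constant per stage.

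On the negative side, Zhang and Sandholm [2020] exhibit games without small equilibrium certificates. Raat et al. [2026] remark that they know of no pruning technique that reduces the sample complexity of approximate expectiminimax search. Our Theorem 6.1 uses bounded indistinguishability in the sense of Bogdanov et al. [2016].

### 2.1. Sequence form

A *stage game* is a finite two-player perfect-recall game tree whose leaves, called *exits*, carry no payoffs. Let $\mathcal X,\mathcal Y$ be its sequence-form strategy spaces [von Stengel 1996]. For an exit $e$, let $i(e)$ and $j(e)$ be the players' sequences leading to $e$, and let $c_e>0$ be the product of nature's probabilities on the way. The exit is reached with probability

$$P_{x,y}(e)=c_e\,x_{i(e)}\,y_{j(e)}.$$

For a vector $w$ of exit payoffs, paid by player 1 to player 2, define

$$u_w(x,y)=\sum_e P_{x,y}(e)\,w_e,\qquad \mathrm{val}(w)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}u_w(x,y).$$

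Both are $1$-Lipschitz in $w$ with respect to the $\ell_\infty$ norm.

Let $I=\{i(e)\}$ and $J=\{j(e)\}$, where $e$ ranges over the exits. The *size* of the stage is $|I|+|J|$. It is at most the total number of sequences, and it equals $m_1+m_2$ for an $m_1\times m_2$ simultaneous move.

## 3. PROBLEM SETUP

*Definition 3.1.* A *multi-stage game* has countable sets of states in layers $0,\dots,H$, with one initial state in layer $0$.

1. Each state $s$ in layer $h<H$ has a stage game of size at most $n_h$.
2. When exit $e$ of that stage is reached, nature draws a state $s'$ in layer $h+1$ from a distribution depending on $(s,e)$. Both players observe $s'$.
3. Each state in layer $H$ has a payoff in $[0,1]$.

States may record the entire history, so rewards accumulated along the way can be included in the final payoff. We let $V(s)$ be the payoff at a state in layer $H$. At earlier states,

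$$V(s)=\mathrm{val}(w^s),\qquad w^s_e=\mathbb E[V(s')\mid s,e].$$

By backward induction, $V(s)$ is the value of the game started at $s$.

An algorithm is given the initial state and its stage game. A *simulator call* takes a state $s$ already seen and an exit $e$. It returns an independent draw of $s'$, together with the stage game or payoff of $s'$. The *cost* of an algorithm is its number of simulator calls. We assume that convex minimization over the strategy space of a single stage is exact. Our algorithm performs $O(1)$ such minimizations per simulator call.

## 4. A DISTANCE-GENERATING FUNCTION FOR ONE STAGE

Fix a stage game of size at most $n$. We describe the construction for player 1. Player 2 is treated symmetrically. For $i\in I$ let

$$q_i(y)=\sum_{e:\,i(e)=i}c_e\,y_{j(e)}.$$

Then $\sum_i x_iq_i(y)=1$ for all $x\in\mathcal X$ and $y\in\mathcal Y$.

LEMMA 4.1. *There are weights $p_i>0$ such that $\sum_{i\in I}p_ix_i=1$ for all $x\in\mathcal X$, and $\sum_{i\in I}q_i(y)/p_i\le n$ for all $y\in\mathcal Y$.*

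PROOF. Let $y^\circ$ maximize $\sum_i\log q_i(y)$ over $\mathcal Y$. The maximum is finite, since a fully mixed $y$ makes every $q_i(y)$ positive. Put $p_i=q_i(y^\circ)$. The first claim is the identity above. The second follows from the optimality condition $\sum_i(q_i(y)-p_i)/p_i\le0$. □

Thus $\xi(x)=(p_ix_i)_{i\in I}$ is a probability vector. Our d.g.f. and its Bregman distance are

$$\omega(\xi)=-2\sum_{i\in I}\sqrt{\xi_i},\qquad \Delta(\xi',\xi)=\sum_{i\in I}\frac{(\sqrt{\xi'_i}-\sqrt{\xi_i})^2}{\sqrt{\xi_i}}.$$

The exit payoffs will be available only through noisy, possibly very large, estimates.

*Definition 4.2.* A *$\nu$-oracle for $w$* takes an exit $e$ and, using fresh randomness, returns numbers $Z^1,Z^2\ge0$ with

$$\mathbb E Z^1=\kappa+w_e,\qquad \mathbb E Z^2=\kappa-w_e,\qquad \mathbb E(Z^1)^2\le\nu,\qquad \mathbb E(Z^2)^2\le\nu,$$

where the constant $\kappa$ does not depend on $e$.

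**ALGORITHM 1: Stage solver**

**Input:** a $\nu$-oracle and an iteration count $T$.

1. Set $\eta=(\nu T)^{-1/2}$ and $\lambda=(n\nu T)^{-1/2}$. Let $x^1$ minimize $\omega(\xi(x))$ over $\mathcal X$, and choose $y^1$ likewise.
2. For $t=1,\dots,T$, writing $\xi^t=\xi(x^t)$:
   - Draw $e_t\sim P_{x^t,y^t}$ and obtain $(Z^1_t,Z^2_t)$ from the oracle at $e_t$.
   - Let $g^t\in\mathbb R^I$ be zero except at $i=i(e_t)$, where $g^t_i=Z^1_t/(\xi^t_i+\lambda Z^1_t)$.
   - Let $x^{t+1}$ minimize $\eta\langle g^t,\xi(x)\rangle+\Delta(\xi(x),\xi^t)$ over $\mathcal X$.
   - Update $y^t$ in the same way, using $j(e_t)$ and $Z^2_t$.

**Output:** $\hat v=\frac1{2T}\sum_t(Z^1_t-Z^2_t)$, $\bar x=\frac1T\sum_tx^t$, and $\bar y=\frac1T\sum_ty^t$.

All coordinates of $\xi^t$ are positive, because $\omega$ has infinite slope at zero and $\mathcal X$ contains a fully mixed strategy.

THEOREM 4.3. *Given a $\nu$-oracle for $w$, Algorithm 1 satisfies*

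$$\mathbb E|\hat v-\mathrm{val}(w)|\le11\sqrt{n\nu/T},\qquad \max_{y\in\mathcal Y}u_w(\mathbb E\bar x,y)\le\mathrm{val}(w)+10\sqrt{n\nu/T}.$$

*The symmetric guarantee holds for $\mathbb E\bar y$.*

### 4.1. Preliminaries for the proof of Theorem 4.3

LEMMA 4.4. *For every fixed $x^*\in\mathcal X$, the quantity*

$$R_1(x^*)=\sum_t\big(Z^1_t-\kappa-u_w(x^*,y^t)\big)$$

*satisfies $\mathbb E\max\{R_1(x^*),0\}\le5\sqrt{n\nu T}$.*

PROOF. Put $\xi^*=\xi(x^*)$. The optimality condition for $x^{t+1}$ gives

$$\eta\langle g^t,\xi^{t+1}-\xi^*\rangle\le\Delta(\xi^*,\xi^t)-\Delta(\xi^*,\xi^{t+1})-\Delta(\xi^{t+1},\xi^t).$$

For $g,a'\ge0$ and $a>0$, write $d=\sqrt a-\sqrt{a'}$. Since $a-a'\le2d\sqrt a$,

$$g(a-a')-\frac{d^2}{\eta\sqrt a}\le\eta g^2a^{3/2}.$$

Also $\Delta(\xi^*,\xi^1)\le\omega(\xi^*)-\omega(\xi^1)\le2\sqrt n$. Writing $i_t=i(e_t)$ and summing over $t$, we obtain

$$\sum_t\langle g^t,\xi^t-\xi^*\rangle\le\frac{2\sqrt n}{\eta}+\eta\sum_t\frac{(Z^1_t)^2}{\sqrt{\xi^t_{i_t}}}.$$

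The definition of $g^t$ gives $Z^1_t-\langle g^t,\xi^t\rangle\le\lambda(Z^1_t)^2/\xi^t_{i_t}$. Hence

$$R_1(x^*)\le M+\frac{2\sqrt n}{\eta}+\sum_t(Z^1_t)^2\left(\frac{\eta}{\sqrt{\xi^t_{i_t}}}+\frac{\lambda}{\xi^t_{i_t}}\right),\tag{1}$$

where $M=\sum_t\big(\langle g^t,\xi^*\rangle-\kappa-u_w(x^*,y^t)\big)$.

Condition on the first $t-1$ iterations, and put $\rho_i=q_i(y^t)/p_i$. Then $i_t=i$ with probability $\rho_i\xi^t_i$. By Lemma 4.1 and the Cauchy-Schwarz inequality,

$$\sum_i\rho_i\le n,\qquad \sum_i\rho_i\sqrt{\xi^t_i}\le\Big(\sum_i\rho_i\Big)^{1/2}\Big(\sum_i\rho_i\xi^t_i\Big)^{1/2}\le\sqrt n.$$

So each term of the last sum in (1) is nonnegative and has expectation at most $\nu(\eta\sqrt n+\lambda n)$.

To bound $M$, put $a=\lambda Z^1_t/\xi^t_{i_t}$. Since $\xi^*_{i_t}\in[0,1]$,

$$\lambda\langle g^t,\xi^*\rangle=\xi^*_{i_t}\frac a{1+a}\le\xi^*_{i_t}\log(1+a)\le\log(1+\xi^*_{i_t}a).$$

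The conditional expectation of $\xi^*_{i_t}a$ is $\lambda(\kappa+u_w(x^*,y^t))$. Using $1+z\le e^z$ in each iteration gives $\mathbb Ee^{\lambda M}\le1$, and therefore $\mathbb E\max\{M,0\}\le1/\lambda$. Altogether,

$$\mathbb E\max\{R_1(x^*),0\}\le\frac1\lambda+\frac{2\sqrt n}\eta+T\nu\eta\sqrt n+T\nu\lambda n=5\sqrt{n\nu T}.\qquad\square$$

### 4.2. Proof of Theorem 4.3

PROOF. By symmetry, Lemma 4.4 also holds for

$$R_2(y)=\sum_t\big(Z^2_t-\kappa+u_w(x^t,y)\big).$$

The sum $S=\sum_t\big(\tfrac12(Z^1_t+Z^2_t)-\kappa\big)$ is a martingale sum, so $\mathbb ES=0$ and $\mathbb E|S|\le\sqrt{\nu T}$.

Let $(x^*,y^*)$ be an equilibrium for $w$, and let $v=\mathrm{val}(w)$. Since $u_w(x^*,y^t)\le v\le u_w(x^t,y^*)$,

$$T(\hat v-v)\le R_1(x^*)-S,\qquad T(v-\hat v)\le R_2(y^*)-S.$$

These two inequalities and Lemma 4.4 give the first claim. For any fixed $y$,

$$T\big(u_w(\bar x,y)-v\big)\le R_1(x^*)+R_2(y)-2S.$$

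Taking expectations gives the second. □

## 5. RECURSIVE STOCHASTIC MIRROR DESCENT

We now state our main result.

THEOREM 5.1. *There is an absolute constant $C$ with the following property. For every multi-stage game and all $\epsilon,\gamma\in(0,1]$, each of the tasks below can be performed at expected cost at most*

$$\epsilon^{-2-\gamma}\prod_{h=0}^{H-1}\frac{Cn_h}{\gamma^3}.$$

1. *Estimate the value with expected absolute error at most $\epsilon$.*
2. *Play the game as either player, so that against every opponent the expected payoff is worse than the value by at most $\epsilon$. The algorithm's random choices are private, and the cost is the total over the whole play.*

The proof is given in Section 5.2. Taking $\gamma=1$ gives the bounds in the abstract.

### 5.1. Preliminaries for the proof of Theorem 5.1

Estimating every subgame to the final accuracy would multiply the cost by $\epsilon^{-2}$ at each stage. The next lemma avoids this. Below, $O(\cdot)$ hides only absolute constants.

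LEMMA 5.2. *Let $B\ge1$. Suppose that for every state $s'$ in layer $h+1$ and every $\delta\in(0,1]$, we can estimate $V(s')$ with expected absolute error at most $\delta$ at expected cost at most $B\delta^{-2-\gamma}$. Write $\delta_k=2^{-k}$. Then for every state $s$ in layer $h$ and every integer $K\ge1$, there is a $\nu$-oracle for some $w$ with*

$$\|w-w^s\|_\infty\le3\delta_K,\qquad \nu=144\,\gamma^{-1}\delta_K^{-\gamma/2}.$$

*Each oracle call has expected cost $O(B\gamma^{-2}\delta_K^{-\gamma/2})$.*

PROOF. For a fixed $s'$, define a chain of estimates $U_0,\dots,U_K$, starting from $U_0=0$. For $k\ge1$, take the median of $r_k=2(K-k)+1$ independent estimates of $V(s')$ at accuracy $\delta_k/16$. Let $U_k$ be the projection of this median onto

$$[\,U_{k-1}-3\delta_k,\ U_{k-1}+3\delta_k\,].$$

Say that level $k$ *fails* if its median is more than $\delta_k$ from $V(s')$. By Markov's inequality, each individual estimate is that far off with probability at most $1/16$. So level $k$ fails with probability at most

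$$2^{r_k}16^{-(r_k+1)/2}=\tfrac18\,4^{-(K-k)}.$$

If levels $1,\dots,k$ do not fail, then by induction no projection is active and $|U_k-V(s')|\le\delta_k$. If the first failure is at level $k$, then

$$|U_K-V(s')|\le2\delta_k+3\sum_{l\ge k}\delta_l\le8\delta_k.$$

Therefore

$$\mathbb E|U_K-V(s')|\le\delta_K+\sum_{k=1}^K\delta_k4^{-(K-k)}\le3\delta_K.\tag{2}$$

Let $\pi$ be the distribution on $\{1,\dots,K\}$ with $\pi_k$ proportional to $\delta_k^{2+\gamma/2}$. The normalizing sum lies in $[1/6,1]$, so

$$\delta_k^{2+\gamma/2}\le\pi_k\le6\,\delta_k^{2+\gamma/2}.$$

On input $e$, the oracle draws $s'$ from the simulator, draws $k\sim\pi$, computes the chain only up to $U_k$, and returns

$$Z^1=\frac{3\delta_k+(U_k-U_{k-1})}{\pi_k},\qquad Z^2=\frac{3\delta_k-(U_k-U_{k-1})}{\pi_k}.$$

Both numbers are nonnegative because of the projection. By telescoping, their means are $\kappa\pm w_e$, where $\kappa=3\sum_{k=1}^K\delta_k$ and $w_e=\mathbb EU_K$. This expectation includes the draw of $s'$, so (2) gives $|w_e-w^s_e|\le3\delta_K$.

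Since $1-2^{-\gamma/2}\ge\gamma/4$, both second moments are at most

$$\sum_{k=1}^K\frac{36\,\delta_k^2}{\pi_k}\le36\sum_{k=1}^K\delta_k^{-\gamma/2}\le\nu.$$

Computing $U_1,\dots,U_k$ has expected cost at most

$$\sum_{l\le k}r_lB(16/\delta_l)^{2+\gamma}=O\big(B(K-k+1)\delta_k^{-2-\gamma}\big).$$

Averaging over $k\sim\pi$ and adding one for the draw of $s'$ gives

$$1+O(B)\,\delta_K^{-\gamma/2}\sum_{l\ge0}(l+1)2^{-\gamma l/2}=O\big(B\gamma^{-2}\delta_K^{-\gamma/2}\big).\qquad\square$$

### 5.2. Proof of Theorem 5.1

PROOF. We show by backward induction that $V(s)$ can be estimated in layer $h$, with expected error at most $\delta\in(0,1]$, at expected cost at most $B_h\delta^{-2-\gamma}$. Here

$$B_H=1,\qquad B_h=C_0\,n_h\gamma^{-3}B_{h+1},$$

and $C_0\ge1$ is an absolute constant.

*Base case:* in layer $H$ the payoff is known exactly.

*Inductive step:* choose $K$ with $\delta/12<\delta_K\le\delta/6$. Run Algorithm 1 with the oracle of Lemma 5.2 and $T=\lceil484\,n_h\nu/\delta^2\rceil$. By Theorem 4.3 and the Lipschitz property of $\mathrm{val}$,

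$$\mathbb E|\hat v-V(s)|\le11\sqrt{n_h\nu/T}+3\delta_K\le\delta.$$

The expected cost is

$$T\cdot O\big(B_{h+1}\gamma^{-2}\delta_K^{-\gamma/2}\big)=O\big(n_h\gamma^{-3}B_{h+1}\delta^{-2-\gamma}\big).$$

This completes the induction and proves part 1.

For part 2, consider player 1. At each state $s$ reached during play, run the same procedure with $\delta=\epsilon/(2H)$ and fresh private randomness, and play $\bar x$ in that stage. Condition on the past. The opponent's stage strategy $y$ is independent of this randomness, so the exit has distribution $P_{\mathbb E\bar x,y}$. By Theorem 4.3,

$$\mathbb EV(s')=u_{w^s}(\mathbb E\bar x,y)\le V(s)+10\sqrt{n_h\nu/T}+6\delta_K\le V(s)+2\delta.$$

Summing over the $H$ stages shows that the expected payoff exceeds the value by at most $\epsilon$. The total expected cost is at most

$$H(2H)^3B_0\,\epsilon^{-2-\gamma}\le16^HB_0\,\epsilon^{-2-\gamma}.$$

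Player 2 is symmetric. Taking $C=16C_0$ proves the theorem. □

The recursion is depth-first, so at most $H$ stage games are held in memory at once. The theorem also applies to discounted games.

COROLLARY 5.3. *Consider a zero-sum stochastic game with countably many states, $m_1\times m_2$ actions, rewards $r_t\in[0,1]$, and discount factor $\beta\in(0,1)$. Put $n=m_1+m_2$. The value for the payoff $(1-\beta)\sum_t\beta^tr_t$ can be estimated with expected error at most $\epsilon$ at expected cost at most*

$$Cn\,(2/\epsilon)^{3+\log(Cn)/\log(1/\beta)}.$$

PROOF. Truncating after $H=\lceil\log(2/\epsilon)/\log(1/\beta)\rceil$ steps changes the value by at most $\epsilon/2$. Take histories as states and apply Theorem 5.1 with $\gamma=1$ and accuracy $\epsilon/2$. □

### 5.3. Optimality for simultaneous moves

The following bound uses a standard search argument, in the spirit of Kearns et al. [2002].

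THEOREM 5.4. *Let $H\ge1$ and $\epsilon\le1/12$. Suppose an algorithm estimates, to within $\epsilon$ with probability at least $2/3$, the value of every $H$-stage game with $m_1\times m_2$ simultaneous moves. Then its expected cost on some such game is at least $\max\{m_1,m_2\}^H/(110\,\epsilon^2)$.*

PROOF. By symmetry assume $m_1\ge m_2$. Let states record the actions played, and let the last transition draw a payoff in $\{0,1\}$. In the game $G_0$ this payoff always has mean $1/2$. For each of the $m_1^H$ action sequences $a$ of player 1, let $G_a$ differ only in that the mean is $1/2-3\epsilon$ when player 1 has played $a$. The values of $G_0$ and $G_a$ are $1/2$ and $1/2-3\epsilon$.

Let $N_a$ count the last-stage simulator calls that follow $a$. We may assume that the expected cost on $G_0$ is finite. The event that the output exceeds $1/2-3\epsilon/2$ has probability at least $2/3$ in $G_0$ and at most $1/3$ in $G_a$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. The chain rule and data processing [Kaufmann et al. 2016, Lemma 1] give

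$$\mathbb E_{G_0}[N_a]\cdot\mathrm{kl}\big(\tfrac12,\tfrac12-3\epsilon\big)\ge\mathrm{kl}\big(\tfrac23,\tfrac13\big)=\tfrac13\log2.$$

The divergence on the left equals $-\frac12\log(1-36\epsilon^2)\le24\epsilon^2$. Summing over $a$ proves the theorem. □

Without nature, $\Omega(\max\{m_1,m_2\}^H)$ calls are still needed for any error below $1/2$. Indeed, when one player's actions are irrelevant, the value can encode the OR of one bit for each action sequence of the other player.

## 6. SAMPLING NATURE'S MOVES

Our algorithm draws nature's moves separately for different actions. When those moves do not depend on the actions, it is common to draw them once and evaluate every action sequence on the same draw. One may likewise build an abstraction from a subset of the draws. We now bound what any such method can save.

A *$(b,D,H)$-dice game* is a perfect-information game with $H$ rounds. In each round the maximizer chooses one of $b$ actions, nature rolls a fair $D$-sided die, and the minimizer chooses one of $b$ actions. Payoffs lie in $\{0,1\}$. A *board* is a sequence of $H$ rolls. Querying a board reveals the payoffs of all $b^{2H}$ action sequences on that board.

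THEOREM 6.1. *Let $D\ge2$, $\alpha\in(0,1)$, and $b=(2\lceil D/\alpha\rceil+4)^D$. For all $H\ge1$ and $\epsilon\in(0,1)$, there are two distributions over $(b,D,H)$-dice games with the following properties.*

1. *The value is always $1$ under the first, and always at most $\epsilon$ under the second.*
2. *Every adaptive randomized algorithm that queries at most $\epsilon((1-\alpha)D)^H$ boards has the same output distribution under both.*

Note that $b$ depends on neither $H$ nor $\epsilon$.

### 6.1. Preliminaries for the proof of Theorem 6.1

Put $R=\lceil D/\alpha\rceil>D$ and $\Gamma=\{0,\dots,R+1\}^D$. For $z\in\Gamma$ write $|z|=\sum_dz_d$, and let $z\wedge\theta$ denote the coordinatewise minimum. Let $\top=(R+1,\dots,R+1)$.

LEMMA 6.2. *There are multisets $A,A'$ of points of $\Gamma$, each of size $b$, such that:*

1. *$\top\in A$;*
2. *every $z\in A'$ satisfies $|z|\le R$;*
3. *for every $\theta\in\Gamma$ with $|\theta|\le R$, the multisets $\{z\wedge\theta:z\in A\}$ and $\{z\wedge\theta:z\in A'\}$ are equal.*

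PROOF. Let $F(z)=1$ if $z\in\Gamma$ and $|z|>R$, and let $F(z)=0$ at all other integer points. For $z\in\Gamma$ define

$$\mu(z)=\sum_{S\subseteq\{1,\dots,D\}}(-1)^{|S|}F(z+\mathbf 1_S).$$

Telescoping in each coordinate gives

$$\sum_{z\in\Gamma,\ z\ge\theta}\mu(z)=F(\theta)\qquad\text{for all }\theta\in\Gamma.\tag{3}$$

We have $\mu(\top)=1$. Suppose that $z\ne\top$ and $|z|>R$, and choose $d$ with $z_d\le R$. For every $S$ not containing $d$, the terms for $S$ and $S\cup\{d\}$ cancel. Hence $\mu(z)=0$.

Place $\mu(z)$ copies of $z$ in $A$ when $\mu(z)>0$, and $-\mu(z)$ copies in $A'$ when $\mu(z)<0$. By (3) at $\theta=0$, the two multisets have equal size. This size is at most $2^D(R+2)^D=b$. Pad both to size $b$ with copies of $0$. Parts 1 and 2 follow.

For part 3, let $\theta'\in\Gamma$ satisfy $\theta'\le\theta$. Then $F(\theta')=0$, so by (3) the multisets $A$ and $A'$ contain equally many points $z\ge\theta'$. For such $\theta'$, the conditions $z\ge\theta'$ and $z\wedge\theta\ge\theta'$ are equivalent. These counts determine the truncated multisets, by inclusion-exclusion. □

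### 6.2. Proof of Theorem 6.1

PROOF. For real $t\ge0$, call two distributions over games *$t$-equivalent* if they induce the same joint distribution of payoffs on every fixed set of at most $t$ boards. Put $\Lambda=D(1-D/R)\ge(1-\alpha)D$. We prove the following claim by induction on $h$.

*For every $t\ge0$ there are $t$-equivalent distributions $P,Q$ over $(b,D,h)$-dice games such that the value is always $1$ under $P$ and always at most $t/\Lambda^h$ under $Q$.*

For $t=0$ and any $h$, take the games with constant payoffs $1$ and $0$.

*Base case:* for $h=0$ there is one board and one payoff. Let this payoff be $1$ under $P$. Under $Q$, let it be $0$ if $t<1$ and $1$ otherwise.

*Inductive step:* fix $t>0$ and put $\tau=t/(R-D)$. For $l=0,\dots,R$, let $(P_l,Q_l)$ be the $h$-round pair with parameter $l\tau$.

The distributions $P_l$ may all differ. We use the minimizer's move to merge them. For $k=0,\dots,R+1$, let $W_k$ be the following distribution over games that begin with a move of the minimizer.

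- Action $l\in\{0,\dots,R\}$ leads to an independent draw from $Q_l$ if $l=k$, and from $P_l$ otherwise.
- All remaining actions lead to games with constant payoff $1$.

Under $W_{R+1}$ the value is $1$. For $k\le R$, the value under $W_k$ is at most $k\tau/\Lambda^h$. Moreover, $W_k$ is $k\tau$-equivalent to $W_{R+1}$, since the two differ only in branch $k$.

To define the $(h+1)$-round distribution $P$, assign the points of $A$ to the maximizer's $b$ actions by a uniformly random bijection. After an action with point $z$ and a roll $d$, continue with an independent draw from $W_{z_d}$. Define $Q$ in the same way using $A'$.

Under $P$, the action with point $\top$ achieves value $1$. Under $Q$, the value is at most

$$\max_{z\in A'}\frac1D\sum_d\frac{z_d\,\tau}{\Lambda^h}\le\frac{R\tau}{D\Lambda^h}=\frac t{\Lambda^{h+1}}.$$

It remains to check $t$-equivalence. Let $S$ be a set of at most $t$ boards. Let $S_d$ contain the remaining rolls of those boards in $S$ that start with $d$. Put $\theta_d=\lceil|S_d|/\tau\rceil$. Then $|\theta|\le t/\tau+D=R$.

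If $z_d\ge\theta_d$, then $W_{z_d}$ and $W_{\theta_d}$ are both $\theta_d\tau$-equivalent to $W_{R+1}$. They therefore induce the same distribution on $S_d$. It follows that, given the assignment of points to actions, the distribution of payoffs on $S$ depends only on the truncated points $z\wedge\theta$. By Lemma 6.2, the assignment of truncated points has the same distribution under $P$ and $Q$. This proves the claim.

Apply the claim with $h=H$ and $t=\epsilon\Lambda^H$, and fix the algorithm's internal randomness. The probability of any transcript is the probability that the boards named in it carry the stated payoffs. There are at most $t$ such boards, so this probability is the same under $P$ and $Q$. □

## 7. THEORETICAL COMPARISON OF ALGORITHMS

The table compares bounds for the $H$-stage tree with $b\times b$ simultaneous moves, no moves by nature, and $N=b^{2H}$ leaves.

| Approach | Work |
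|---|---|
| One full traversal, as in deterministic FOMs or sparse sampling | $N$ |
| Writing down one sequence-form vector | at least $N/b$ |
| Trajectory sampling [Fiegel et al. 2023] | $\tilde O(\mathrm{poly}(H)\,N/(b\epsilon^2))$ |
| Direct nesting of a sublinear matrix-game solver | $(b\cdot\mathrm{poly}(H,1/\epsilon,\log b))^H$ |
| Theorem 5.1 | $(2Cb)^H/\epsilon^3$ |
| Lower bound, $\epsilon<1/2$ | $\Omega(b^H)$ |

Direct nesting beats a full traversal only when $b$ is large relative to $H/\epsilon$. Theorem 5.1 gives a polynomial saving in $N$ for every fixed $b>2C$, and its bound is unchanged if nature moves between stages. It computes strategies only at the states actually reached, which is what allows it to use less work than the dimension of the sequence form.

The bounds of Kroer et al. [2015] depend on $M_Q$, the largest $\ell_1$ norm of a sequence-form strategy. In this tree $M_Q=\Theta(b^{H-1})$. So for fixed accuracy, the total cost of solving the game is $bM_Q$ up to a constant factor per stage.

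Our two main theorems also delimit when dice can be subsampled. Each round of a dice game consists of two stages of size $b+1$. Theorem 5.1 therefore solves it at cost $(C(b+1))^{2H}/\epsilon^3$, however many sides the die has. For any fixed $\alpha$, Theorem 6.1 shows that dice with up to order $\log b/\log\log b$ sides still force a factor of $(1-\alpha)D$ per roll in the number of boards.

## 8. CONCLUSIONS

We showed that zero-sum games whose stages are separated by public states can be solved with one factor per stage, linear in the number of sequences of that stage. For simultaneous moves this determines the base of the exponential cost up to a constant. We also showed that sharing nature's draws across actions can require all but a $(1-\alpha)$ factor of the branching at every roll, even with perfect information.

We did not optimize $C$, and we make no claim about practical performance. We leave open whether $2\times2$ simultaneous-move trees can be solved by touching $N^{1-\Omega(1)}\mathrm{poly}(1/\epsilon)$ nodes. It would also be of interest to find the exact base for each $m_1$ and $m_2$.

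## REFERENCES

AUDIBERT, J.-Y. AND BUBECK, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

BAI, Y., JIN, C., MEI, S., AND YU, T. 2022. Near-optimal learning of extensive-form games with imperfect information. In *ICML*.

BECK, C., JENTZEN, A., KLEINBERG, K., AND KRUSE, T. 2023. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint.

BOGDANOV, A., ISHAI, Y., VIOLA, E., AND WILLIAMSON, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

BOŠANSKÝ, B., LISÝ, V., LANCTOT, M., ČERMÁK, J., AND WINANDS, M. 2016. Algorithms for computing strategies in two-player simultaneous move games. *Artificial Intelligence 237*.

FAN, Z., KROER, C., AND FARINA, G. 2024. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. In *NeurIPS*.

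FIEGEL, C., MÉNARD, P., KOZUNO, T., MUNOS, R., PERCHET, V., AND VALKO, M. 2023. Adapting to game trees in zero-sum imperfect information games. In *ICML*.

GILES, M. 2008. Multilevel Monte Carlo path simulation. *Operations Research 56*, 3.

GRIGORIADIS, M. AND KHACHIYAN, L. 1995. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters 18*, 2.

GRILL, J.-B., DOMINGUES, O., MÉNARD, P., MUNOS, R., AND VALKO, M. 2019. Planning in entropy-regularized Markov decision processes and games. In *NeurIPS*.

HODA, S., GILPIN, A., PEÑA, J., AND SANDHOLM, T. 2010. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research 35*, 2.

HU, Y., CHEN, X., AND HE, N. 2021. On the bias-variance-cost tradeoff of stochastic optimization. In *NeurIPS*.

KAUFMANN, E., CAPPÉ, O., AND GARIVIER, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research 17*.

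KEARNS, M., MANSOUR, Y., AND NG, A. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning 49*.

KEARNS, M., MANSOUR, Y., AND SINGH, S. 2000. Fast planning in stochastic games. In *UAI*.

KNUTH, D. AND MOORE, R. 1975. An analysis of alpha-beta pruning. *Artificial Intelligence 6*, 4.

KROER, C., WAUGH, K., KILINÇ-KARZAN, F., AND SANDHOLM, T. 2015. Faster first-order methods for extensive-form game solving. In *EC*.

LANCTOT, M., SAFFIDINE, A., VENESS, J., ARCHIBALD, C., AND WINANDS, M. 2013. Monte Carlo \*-minimax search. arXiv:1304.6057.

LI, G., CHI, Y., WEI, Y., AND CHEN, Y. 2022. Minimax-optimal multi-agent RL in Markov games with a generative model. In *NeurIPS*.

NEU, G. 2015. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS*.

RAAT, M., INCERTI-MEDICI, M., WOOTTON, J., VAN NIEUWENBURG, E., AND BULTRINI, D. 2026. How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games. arXiv:2609.35511.

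RHEE, C.-H. AND GLYNN, P. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research 63*, 5.

SAFFIDINE, A., FINNSSON, H., AND BURO, M. 2012. Alpha-beta pruning for games with simultaneous moves. In *AAAI*.

SAKS, M. AND WIGDERSON, A. 1986. Probabilistic Boolean decision trees and the complexity of evaluating game trees. In *FOCS*.

SANTHA, M. 1995. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures and Algorithms 6*, 1.

ŞEN, B., HU, Y., AND KUHN, D. 2026. Multistage conditional compositional optimization. arXiv:2604.14075.

SYED, Y. AND WANG, G. 2023. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*.

VON STENGEL, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior 14*, 2.

ZHANG, B. H. AND SANDHOLM, T. 2020. Small Nash equilibrium certificates in very large games. In *NeurIPS*.

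ZINKEVICH, M., JOHANSON, M., BOWLING, M., AND PICCIONE, C. 2007. Regret minimization in games with incomplete information. In *NIPS*.
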